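# LEARNING ONE JOINT OF THE BODY SCHEMA: A COUNTEREXAMPLE AND A CORRECTED CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

We examine the theorem of Hersch, Sauser and Billard stating that gradient descent learns the position and axis of a single joint from one tracked point, provided that the joint angle has a symmetric density with $\mathrm{var}(\cos\theta)\le 2\,\mathrm{var}(\sin\theta)$. The theorem is false as stated, so no proof at full strength exists. We give a short counterexample and a short proof of a corrected theorem. Like the original proof, the corrected theorem concerns the averaged continuous-time dynamics. Under the original hypotheses, the outcome depends on the angle between the tracked vector and the true axis, which we assume nonzero. Above an explicit threshold, almost every initial estimate converges to the true joint. Below it, an open set of initial estimates converges to a wrong joint. The threshold is never less than $45^\circ$.

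## 1. Introduction

A robot that calibrates itself by watching its own limbs has to start from a guess, and it is useful to know whether a poor guess can do lasting harm. For the learning rule of Hersch, Sauser and Billard [3], their Theorem 1 answers this question in the case of one joint. It asserts convergence to the true joint whenever the joint angle $\theta$ has a symmetric density with $\mathrm{var}(\cos\theta)\le2\,\mathrm{var}(\sin\theta)$. We call this assertion *the convergence claim*.

Our aim was a simpler proof of this claim, but the claim does not hold. Reflecting the true axis in the plane orthogonal to the tracked vector gives a wrong axis that can explain the data rather well. The estimate may then be trapped on the wrong side of that plane. What can be proved simply is a corrected theorem for the averaged dynamics, with a sharp additional condition on the tracked vector. Its proof rests on one orthogonality relation and one cubic polynomial.

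Section 2 reviews earlier work and Section 3 describes the learning rule. Section 4 states the counterexample and the corrected theorem. Section 5 locates the error in the original argument and discusses the scope of the results, and Section 6 concludes. The proofs are in the two appendices.

## 2. Related work

Methods for learning a body schema are surveyed by Hoffmann *et al.* [4]. Martinez-Cantin *et al.* [7] compare the rule of [3] with recursive least squares on multi-joint robots. They observe that learning with random exploration is sometimes trapped in local minima, but do not analyze the single joint. We know of no proof of the convergence claim other than that offered in Appendix A of [3], and of no earlier correction.

From that appendix we take the averaged dynamics, the elimination of the translation, and the idea of working in the plane of the axis and the tracked vector. Eliminating linear parameters from a least-squares problem is the variable projection method of Golub and Pereyra [2]. Here it leaves a quadratic function on a sphere. Martínez [6] showed that such a function has at most one local minimum that is not global. We do not use his result, but our wrong joint is a minimum of this kind. We do use the known fact that gradient flows avoid strict saddles, proved by Bah *et al.* [1] following Lee *et al.* [5].

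Our argument differs from that of [3] in that we simplify the error before differentiating it. This removes the expansion of the averaged gradient and the chain of trigonometric identities that follows it.

## 3. Single joint adaptation

### 3.1. *The learning rule*

The true joint has position $\mathbf l^*$ and unit axis $\mathbf a^*$. The estimate is $\mathbf p=(\mathbf l,\mathbf a)\in\mathbb R^3\times S^2$. As in the statement and proof of the convergence claim, a single vector $\mathbf v\ne\mathbf 0$ is tracked. By the Rodrigues formula, the predicted position minus the observed position at angle $\theta$ is

$$\mathbf r_\theta=\mathbf l-\mathbf l^*+\sin\theta\,(\mathbf a-\mathbf a^*)\times\mathbf v+(1-\cos\theta)\,\mathbf w(\mathbf a),\tag{1}$$

where $\mathbf w(\mathbf a)=(\mathbf a\cdot\mathbf v)\mathbf a-(\mathbf a^*\cdot\mathbf v)\mathbf a^*$.

The algorithm takes a gradient step of size $\epsilon$ on $E^\theta=\frac12\|\mathbf r_\theta\|^2$ and then normalizes $\mathbf a$. Writing $\mathrm{grad}$ for the gradient on $\mathbb R^3\times S^2$, one step is

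$$\mathbf p\mapsto\mathbf p-\epsilon\,\mathrm{grad}\,E^\theta(\mathbf p)+O(\epsilon^2),\tag{2}$$

uniformly on compact sets. The appendix of [3] interprets the convergence claim as a statement about the *averaged dynamics*

$$\dot{\mathbf p}=-\mathrm{grad}\,E(\mathbf p),\qquad E=\langle E^\theta\rangle,\tag{3}$$

where $\langle\cdot\rangle$ is the expectation over $\theta$. The error $E$ never increases along (3). Its sublevel sets are compact, since $E\to\infty$ as $\|\mathbf l\|\to\infty$, uniformly in $\mathbf a$.

### 3.2. *The two parameters*

Put $c=\mathrm{var}(\cos\theta)$ and $s=\mathrm{var}(\sin\theta)$. When $\theta$ has a density, both are positive and we set $k=c/s$. The variance hypothesis of [3] is then $k\le2$.

Let $\mathbf e=\pm\mathbf v/\|\mathbf v\|$, with the sign chosen so that $\mathbf e\cdot\mathbf a^*\ge0$. Let $\beta\in[0,\pi/2]$ be the angle between $\mathbf e$ and $\mathbf a^*$, and write

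$$C=\cos\beta,\qquad S=\sin\beta.$$

We assume $\beta>0$ throughout, since otherwise the tracked point does not move.

## 4. Convergence

### 4.1. *A counterexample*

Take $\mathbf l^*=\mathbf 0$, $\mathbf a^*=(0,0,1)$, $\mathbf v=(1,0,3)$, and $\theta$ uniform on $[-\pi,\pi]$. Then $c=s=\frac12$, so the hypotheses of the convergence claim hold. Start from

$$\mathbf a=\tfrac15(-3,0,-4),\qquad\mathbf l=\tfrac15(-9,0,3).$$

By (1), $\mathbf r_\theta=\mathbf l\cos\theta$, so $E=0.9$.

On the other hand, at any estimate with $\mathbf a\cdot\mathbf v=0$ we have $\mathbf v\cdot\mathbf r_\theta=\text{const}+9\cos\theta$. At such an estimate,

$$E\ge\frac{\mathrm{var}(\mathbf v\cdot\mathbf r_\theta)}{2\|\mathbf v\|^2}=2.025.$$

Along (3), the quantity $\mathbf a\cdot\mathbf v$ can therefore never vanish. It starts at $-3$ and its true value is $+3$, so the estimate does not converge to the true joint.

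The same obstruction applies to other distributions and to the discrete algorithm.

**Theorem 1.** *Assume that $0<\tan\beta<\frac12$, and let $\theta$ have any distribution with $c>0$. There is a non-empty open set $U$ of initial estimates with the following properties.*

*(a) Every solution of (3) starting in $U$ satisfies $\|\mathbf a-\mathbf a^*\|>\cos\beta$ at all later times.*

*(b) Suppose that $\theta$ is uniform on a finite list $\theta_1,\dots,\theta_J$, and that the algorithm makes repeated passes through this list, each in an arbitrary order. For all sufficiently small $\epsilon$, the same inequality holds at every iterate of every run starting in $U$.*

Appendix A contains the proof. A list of $J\ge2$ angles drawn independently from a density almost surely has $c>0$, so part (b) applies to it.

### 4.2. *The corrected theorem*

For $0<k\le2$, define

$$\Delta_k(Y)=27k^2Y^2+(1+12k-33k^2+10k^3)\,Y-k(2-k)^3.\tag{4}$$

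This quadratic has exactly one positive root. For $k<2$ its constant term is negative, and $\Delta_2(Y)=27Y(4Y-1)$. The root is at most $\frac12$, because

$$\Delta_k(\tfrac12)=(k-\tfrac12)^2(k^2+2)\ge0.$$

We write the root as $\cos^2\beta_0$, with $\pi/4\le\beta_0<\pi/2$.

**Theorem 2.** *Assume that $\theta$ has a symmetric density with $k\le2$, and that $\beta>0$.*

*(a) If $\beta>\beta_0$, the averaged dynamics (3) converges to $(\mathbf l^*,\mathbf a^*)$ from almost every initial estimate.*

*(b) If $\beta<\beta_0$, then $E$ has a non-degenerate local minimum with $E>0$. The averaged dynamics converges to it from a non-empty open set of initial estimates.*

*Moreover, $(\mathbf l^*,\mathbf a^*)$ is the only local minimum of $E$ if and only if $\beta\ge\beta_0$.*

Appendix B contains the proof. For $k=\frac12$, $1$ and $2$, the threshold $\beta_0$ is respectively $45^\circ$, about $47.7^\circ$, and $60^\circ$.

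**Corollary 3.** *For the averaged dynamics and the densities allowed in Theorem 2, convergence to the true joint from almost every initial estimate*

- *fails for every density if $0<\beta<\pi/4$;*
- *fails for some density if $0<\beta<\pi/2$;*
- *holds for every density if $\beta=\pi/2$.*

*Proof.* The first and last statements follow from $\pi/4\le\beta_0<\pi/2$. For the second, take $\theta$ uniform on $[-\tau,\tau]$ and let $\tau\to0$. Then $c\le\tau^4/4$ and $s\sim\tau^2/3$, so $k\to0$. Hence $\Delta_k(C^2)\to C^2>0$, and $\beta<\beta_0$ for small $\tau$. ∎

## 5. Discussion

The argument of [3] goes wrong between its equations (A.15) and (A.16), as numbered in the authors' manuscript. There $\alpha$ and $\alpha^*$ are the angles from $\mathbf v$ to $\mathbf a$ and to $\mathbf a^*$, and $\gamma=\alpha^*-\alpha$. Along the direction of increasing $\alpha$, the components of the unit vectors $\mathbf v$ and $\mathbf a^*$ are $-\sin\alpha$ and $+\sin\gamma$. Equation (A.16) uses $+\sin\alpha$ and $+\sin\gamma$, so its two terms have the wrong relative sign.

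The effect is visible at $\alpha^*=0$. The printed expression becomes $(2s+(c-s)\cos\alpha)\sin\alpha$, whereas the correct one is $-(s+c)\sin\alpha\cos\alpha$. The correct expression has four zeros on the circle, which contradicts the bound of three on which the original proof relies.

Our results have the following limits.

- The words "almost every" cannot be removed from Theorem 2(a), because (3) always has a stationary point other than the true joint.
- At $\beta=\beta_0$ we prove uniqueness of the local minimum, but not convergence.
- The positive result concerns the averaged dynamics, as does the appendix of [3]. For the discrete algorithm we prove only Theorem 1(b). We make no claim about independent sampling at a fixed step size over unbounded time.
- We do not treat several joints or several tracked vectors.

The single-joint simulations of [3] are reported to converge in every run. The vectors $\mathbf v$ used there are not specified, so we cannot compare them with the threshold.

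## 6. Conclusion

The single-joint convergence theorem of [3] needs a hypothesis on the tracked point. Under the original assumptions on the joint angle, the averaged dynamics finds the true joint from almost every start when $\beta>\beta_0$, and has a wrong attractor when $0<\beta<\beta_0$. A tracked vector perpendicular to the axis is the only choice that works for all admissible densities.

## Appendix A. Proof of Theorem 1

We compare the error at the mirror image of the true axis with the error on the *wall* $\{\mathbf a\cdot\mathbf e=0\}$.

The mirror image is $\bar{\mathbf a}=\mathbf a^*-2C\mathbf e$. It is a unit vector with $\bar{\mathbf a}\cdot\mathbf e=-C$ and $(\bar{\mathbf a}-\mathbf a^*)\times\mathbf v=\mathbf 0$. Also $\mathbf w(\bar{\mathbf a})=-(\mathbf a^*\cdot\mathbf v)(\bar{\mathbf a}+\mathbf a^*)$, which has norm $2CS\|\mathbf v\|$. With $\bar{\mathbf l}=\mathbf l^*-\langle1-\cos\theta\rangle\,\mathbf w(\bar{\mathbf a})$, equation (1) gives

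$$E(\bar{\mathbf l},\bar{\mathbf a})=2c\,\|\mathbf v\|^2C^2S^2.\tag{A.1}$$

On the wall, (1) gives $\mathbf e\cdot\mathbf r_\theta=\text{const}\pm\|\mathbf v\|C^2\cos\theta$. Therefore

$$E\ge\tfrac12\mathrm{var}(\mathbf e\cdot\mathbf r_\theta)=\tfrac12c\,\|\mathbf v\|^2C^4.\tag{A.2}$$

Since $2S<C$, the value (A.1) is smaller than the bound (A.2). Choose a level $H$ strictly between them. By Sard's theorem we may take $H$ to be a regular value of $E$. Set

$$U=\{E<H,\ \mathbf a\cdot\mathbf e<0\},\qquad K=\{E\le H,\ \mathbf a\cdot\mathbf e\le0\}.$$

The set $U$ is open and contains $(\bar{\mathbf l},\bar{\mathbf a})$. The set $K$ is compact and does not meet the wall. It suffices to show that $\mathbf a\cdot\mathbf e$ stays negative, since then $\|\mathbf a-\mathbf a^*\|\ge(\mathbf a^*-\mathbf a)\cdot\mathbf e>C$.

(a) A solution starting in $U$ keeps $E<H$, so it never reaches the wall.

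(b) By (2), a pass starting at $\mathbf p\in K$ ends at $\mathbf p-\epsilon J\,\mathrm{grad}\,E(\mathbf p)+O(\epsilon^2)$, uniformly in $\mathbf p$ and in the order of the pass. It therefore changes $E$ by

$$-\epsilon J\,\|\mathrm{grad}\,E(\mathbf p)\|^2+O(\epsilon^2).$$

Since $H$ is regular, there is $\delta>0$ such that the gradient is bounded away from zero on $K\cap\{E\ge H-\delta\}$. For small $\epsilon$, a pass starting in this set decreases $E$, and a pass starting elsewhere in $K$ increases $E$ by less than $\delta$. In both cases the pass ends with $E\le H$.

During the pass, $\mathbf a$ moves by $O(\epsilon)$, while $\mathbf a\cdot\mathbf e$ has a negative maximum on $K$. For small $\epsilon$ it thus stays negative throughout. The pass ends in $K$, and induction completes the proof. ∎

## Appendix B. Proof of Theorem 2

We call a critical point a *strict saddle* if its Hessian has a negative eigenvalue. We use the following result [1]: for a smooth function on a second countable Riemannian manifold, the initial points whose gradient flow converges to a strict saddle form a set of measure zero.

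### B.1. *Removing the translation*

By symmetry of the density, the functions $1$, $\sin\theta$ and $\cos\theta-\langle\cos\theta\rangle$ are pairwise orthogonal. Expanding (1) in these functions gives

$$2E=\|\mathbf L\|^2+s\|\mathbf v\|^2f(\mathbf a),\tag{B.1}$$

where

$$\mathbf L=\mathbf l-\mathbf l^*+\langle1-\cos\theta\rangle\,\mathbf w(\mathbf a),\qquad f(\mathbf a)=\|(\mathbf a-\mathbf a^*)\times\mathbf e\|^2+k\,\|(\mathbf a\cdot\mathbf e)\mathbf a-C\mathbf a^*\|^2.$$

The map $(\mathbf l,\mathbf a)\mapsto(\mathbf L,\mathbf a)$ is a diffeomorphism. Hence the critical points of $E$ correspond one-to-one to those of $f$ on the sphere. The correspondence preserves strict saddles, local minima and non-degeneracy.

Choose orthonormal coordinates with $\mathbf a^*=(0,0,1)$ and $\mathbf e=(-S,0,C)$. Write $\mathbf a=(x,y,z)$ and $h=Cx-S(1-z)$. The first squared norm in $f$ is $h^2+y^2$. The second is $(\mathbf a\cdot\mathbf e-Cz)^2+C^2(1-z^2)=x^2+C^2y^2$. Thus

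$$f=h^2+kx^2+\mu y^2,\qquad\mu=1+kC^2.\tag{B.2}$$

In particular, $f$ vanishes only at $\mathbf a^*$. The critical points are the solutions of the Lagrange equations

$$Ch+kx=\lambda x,\qquad\mu y=\lambda y,\qquad Sh=\lambda z.\tag{B.3}$$

At such a point, the Hessian on the sphere is $\nabla^2f-2\lambda I$ restricted to the tangent plane. If $y=0$, the $y$-direction is an eigenvector with eigenvalue $2(\mu-\lambda)$, and the other eigenvector is tangent to the circle $y=0$.

### B.2. *The critical points*

*Off the circle $y=0$.* Use $(x,z)$ as coordinates on each open hemisphere, substituting $y^2=1-x^2-z^2$. Then $f$ is a quadratic polynomial with quadratic part

$$(k-1)S^2x^2+2CS\,xz-(k+1)C^2z^2.$$

This form has determinant $-k^2C^2S^2$. If $C>0$, each hemisphere therefore contains at most one critical point, which is a strict saddle. If $C=0$ there is none, since (B.3) would give $\lambda=1$ and $z-1=z$.

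*The point $-\mathbf a^*$.* Here $h=-2S$, so by (B.3) this point is critical only if $C=0$. In that case $\lambda=2>\mu=1$, and it is a strict saddle.

*The rest of the circle.* Put $x=2t/(1+t^2)$ and $z=(1-t^2)/(1+t^2)$, so that $h=x(C-St)$. Then

$$f=\frac{4t^2\big((C-St)^2+k\big)}{(1+t^2)^2},\qquad\frac{df}{dt}=\frac{8t\,P(t)}{(1+t^2)^3},\tag{B.4}$$

where

$$P(t)=CS\,t^3+(2-k-3C^2)\,t^2-3CS\,t+k+C^2.$$

Since $f$ is even in $y$, the critical points here are $\mathbf a^*$, at $t=0$, and the real roots of $P$. These roots are nonzero because $P(0)>0$. At a root, the first equation of (B.3) thus gives $\lambda=k+C(C-St)$, so that $\mu-\lambda=S\big(Ct-(k-1)S\big)$. The two Hessian eigenvalues therefore have the signs of

$$t\,P'(t)\qquad\text{and}\qquad Ct-(k-1)S.\tag{B.5}$$

### B.3. *The roots of $P$*

If $C=0$, then $P=(2-k)t^2+k$ has no real root.

Let $C>0$. The cubic $P$ has a positive leading coefficient, with $P(0)>0$ and $P'(0)<0$. Hence its local minimum lies at some $t_+>0$, and it has exactly one negative root, at which $P'>0$. By (B.5), this root is a strict saddle.

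The remaining roots are determined by the discriminant. With $Y=C^2$, $B=2-k-3Y$ and $D=k+Y$, the standard formula for a cubic gives

$$108\,Y^2(1-Y)^2+9\,Y(1-Y)(B^2-6BD-3D^2)-4B^3D=4\Delta_k(Y),\tag{B.6}$$

the terms in $Y^3$ and $Y^4$ canceling. So $P$ has no positive root if $\beta>\beta_0$, a double positive root if $\beta=\beta_0$, and two simple positive roots if $\beta<\beta_0$.

### B.4. *The three cases*

*Case $\beta>\beta_0$.* We have shown that $E$ has finitely many critical points, and that all except $(\mathbf l^*,\mathbf a^*)$ are strict saddles. Each trajectory of (3) stays in a compact sublevel set. Its limit set is therefore a non-empty connected set of critical points, hence a single point. By the result quoted above, this point is $(\mathbf l^*,\mathbf a^*)$ for almost every initial estimate. This proves (a), and shows that there is no other local minimum.

*Case $\beta=\beta_0$.* The only further critical point is the double root. By (B.4), $f$ is strictly increasing through it along the circle, so it is not a local minimum.

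*Case $\beta<\beta_0$.* Let $t_2>t_+$ be the largest root of $P$, so that $t_2P'(t_2)>0$. By (B.5), it is a non-degenerate minimum provided that

$$t_2>t_0:=(k-1)S/C.$$

This is clear for $k\le1$, so let $1<k\le2$.

We first show that $Y\ge\frac14$. Otherwise $\Delta_1(Y)=27Y^2-10Y-1$ and $\Delta_2(Y)=27Y(4Y-1)$ would both be negative. Then $P$ would be positive on $t\ge0$ for $k=1$ and for $k=2$. As $P$ is affine in $k$, it would also be positive there for the given $k$, contradicting $P(t_2)=0$.

Substituting $t_0$ into $P'$ now gives

$$P'(t_0)=\frac SC\big(k^2(1-3Y)-1\big)\le\frac SC\Big(\frac{k^2}4-1\Big)\le0.$$

Hence $t_0\le t_+<t_2$, as required. The resulting minimum differs from $\mathbf a^*$, so $E>0$ there. Being non-degenerate, it attracts a neighborhood under (3). This proves (b), and the three cases together give the last assertion of the theorem. ∎

## References

1. B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 11(1):307–353, 2022. arXiv:1910.05505.
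2. G.H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM Journal on Numerical Analysis*, 10(2):413–432, 1973.
3. M. Hersch, E. Sauser, and A. Billard. Online learning of the body schema. *International Journal of Humanoid Robotics*, 5(2):161–181, 2008.
4. M. Hoffmann, H.G. Marques, A. Hernandez Arieta, H. Sumioka, M. Lungarella, and R. Pfeifer. Body schema in robotics: a review. *IEEE Transactions on Autonomous Mental Development*, 2(4):304–324, 2010.
5. J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.
6. J.M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM Journal on Optimization*, 4(1):159–176, 1994.
7. R. Martinez-Cantin, M. Lopes, and L. Montesano. Body schema acquisition through active learning. In *Proceedings of the IEEE International Conference on Robotics and Automation*, 2010. arXiv:2402.06067.
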